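# Limits of local detection of false data injection in distributed process estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much estimation error an attacker can hide from the local detectors of a Kalman-consensus network. Nodes on a connected graph track a linear Gaussian process. The attacker rewrites the observations of an unknown subset of nodes, causally but otherwise arbitrarily, and each node tests its own observations and its neighbors' messages. We first show that, if the process is detectable from the unattacked sensors, an attack that no node can detect leaves the error covariance of the marginal and unstable modes *exactly* unchanged at every node.

We then consider detectors with window $J$ and false alarm probability $\beta$, when the process is observable from each node. Let $\epsilon=\ln(1/\beta)/J$. At $D$ hops from an unattacked sensor, explicit quadratic tests keep the undetected excess mean squared error of these modes within a constant multiple of $\max\{(D^{4n}\epsilon)^{1/(2n+1)},D^2\epsilon\}$, where $n\ge1$ is the size of the largest Jordan block on the unit circle. With no eigenvalue on the unit circle, the bound is $\sqrt\epsilon$ once $J$ exceeds a multiple of $\ln(2D)$.

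For identical nodes with uniformly stable gains, on every bounded-degree graph, no local detectors improve these bounds by more than a constant, provided that $D$ exceeds a constant and false alarms are sufficiently rare. In the same networks, an attacker who knows the state can take over the stable modes beyond a fixed number of hops without changing the law of any node's data.

## I. Introduction

Cyber-physical systems (CPS) such as power grids and vehicle networks often estimate a physical process without a fusion center. Each node combines its sensor readings with its neighbors' estimates, for instance through the Kalman-consensus filter (KCF) [1]. In a *false data injection* (FDI) attack, an adversary alters some of the readings. Detection is then as decentralized as estimation: a node can test only what it sees, and all sensors near it may be lying in a coordinated way. This paper asks what the silence of all local detectors guarantees about the estimates.

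The centralized problem is well studied. The errors reachable by stealthy attacks are analyzed in [2], optimal linear attacks in [3], and tradeoffs between damage and statistical detectability in [4]–[6]. Defenses use known safe sensors [7] or secret watermarks [8]. The closest result to ours is due to Mishra et al. [9]. If the process is observable from the unattacked sensors, their residue test certifies, over a long window, that a Kalman filter has nearly its attack-free error. Their argument uses causality of the attack, as ours does. However, it compares the estimate directly with the unattacked observations, which a distant node never receives.

For distributed estimation, Choraria, Chattopadhyay, Mitra and Ström [10] optimize a class of linear attacks that steer a KCF against windowed $\chi^2$ detectors. We adopt their network model. Other designs use correlated Gaussian injections [11], modified innovations [12], or per-step divergence constraints on innovations and consensus errors [13]. Conditions under which a stealthy attack makes the error diverge are given in [14], [15], and detectors for biasing attacks in [16]. To our knowledge, the error that can be hidden from the *best* local detectors, and its dependence on the network, have not been determined. Our contributions are as follows.

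1. For any stable KCF, attacks that are invisible to every node obey a dichotomy on the marginal and unstable modes. Either none of them changes any node's error covariance, or one of them makes every error diverge. Detectability from the unattacked sensors decides which (Theorem 1).
2. When the process is observable from each node, we give finite-window local tests with the guarantee stated in the abstract. They do not need to know which sensors are attacked (Theorem 2).
3. For homogeneous networks, we construct attacks that match this guarantee up to constants against all local detectors, at nodes beyond a constant distance and for small false alarm probability (Theorem 3 and Corollary 1). Among bounded-degree graphs, only the hop distance matters.
4. In homogeneous networks, we show that stable modes cannot be protected beyond a fixed distance from an attacker who knows the state. For a scalar process, this distance is of the order of its time constant (Theorem 4 and Corollary 2).

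Section II gives the model. Section III treats undetectable attacks. Detectors are designed in Section IV and attacks in Section V. Section VI gives examples and Section VII concludes. The proofs are in the appendices.

## II. System Model

A prime denotes the transpose and a star the conjugate transpose. Expectation under no attack is written $\mathbb E_0$. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$.

### A. Sensing and estimation model

The nodes $\mathcal N=\{1,\dots,N\}$ form a connected undirected graph with Laplacian $L$ and neighbor sets $\mathcal N_k$. For $t\ge1$, the state $x(t)\in\mathbb R^q$ and the observations satisfy

$$x(t)=Ax(t-1)+w(t),\qquad y_k(t)=H_kx(t)+v_k(t). \tag{1}$$

The noises are independent centered Gaussian vectors with covariances $Q$ and $R_k$. Node $k$ receives $\tilde y_k(t)$, which equals $y_k(t)$ under no attack. It broadcasts $\bar x^{(k)}(t)=A\hat x^{(k)}(t-1)$, forms the innovation $z_k(t)=\tilde y_k(t)-H_k\bar x^{(k)}(t)$, and sets

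$$\hat x^{(k)}(t)=\bar x^{(k)}(t)+u_k(t),\qquad u_k(t)=G_kz_k(t)+C_k\sum_{j\in\mathcal N_k}\big(\bar x^{(j)}(t)-\bar x^{(k)}(t)\big). \tag{2}$$

Its error is $e_k=\hat x^{(k)}-x$. The following assumption holds throughout.

**Assumption 1.** $Q\succ0$, $R_k\succ0$, and the attack-free error recursion is Schur stable. The initial state and estimates are jointly Gaussian and independent of the later noises, and the errors start in their attack-free stationary law.

Let $\Pi$ be the spectral projection of $A$ onto its eigenvalues with $|\lambda|\ge1$. Let $A^\dagger$ be the inverse of $A$ on the range of $\Pi$, extended by zero on $\ker\Pi$, so that $A^\dagger A=\Pi$. Let $n$ be the size of the largest Jordan block of $A$ with $|\lambda|=1$, with $n=0$ if there is none.

### B. Local detectors

The *residual* of node $k$ is

$$r_k(t)=\Big(z_k(t),\ \big(\bar x^{(j)}(t)-\bar x^{(k)}(t)\big)_{j\in\mathcal N_k}\Big). \tag{3}$$

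Its *record* is $(\hat x^{(k)}(0),r_k(1),r_k(2),\dots)$. The record determines everything that the node receives or computes.

A *local detector* with window $J$ decides whether to raise an alarm at time $\tau$ by an arbitrary measurable function of $r_k(\tau-J+1),\dots,r_k(\tau)$. It has *level* $\beta$ if its attack-free alarm probability at each time is at most $\beta$. The $\chi^2$ detector of [10] is an example. We take $J\ge4q$ even and $e^{-J}\le\beta\le e^{-1}$, and put

$$\epsilon=\ln(1/\beta)/J\in[1/J,1].$$

### C. The FDI attack

The attacker controls the sensors in $\mathcal A\subset\mathcal N$. The remaining nodes, $\mathcal H=\mathcal N\setminus\mathcal A$, are called *honest*. Messages between nodes are not altered.

Let $\mathcal F_t$ be generated by the initial conditions, all noises up to time $t$, and the attacker's independent private randomness. An *attack* is any choice of $\mathcal F_t$-measurable vectors $\tilde y_k(t)$ for $k\in\mathcal A$. It may thus be nonlinear and may use the true state, but it cannot use future noise. An attack is *locally undetectable* if each node's record has its attack-free law. The joint law of different records may change.

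### D. The minimax problem

Let $P_k=\mathbb E_0\|\Pi e_k(t)\|^2$. The excess error on the first half of the window is

$$X_k(\tau)=\frac2J\sum_{t=\tau-J+1}^{\tau-J/2}\|\Pi e_k(t)\|^2-P_k. \tag{4}$$

The second half gives the detectors time to react. Define $\mathcal E_k(J,\beta)$ as the infimum of all $b\ge0$ for which some local detectors of window $J$ and level $\beta$ ensure

$$\mathbb P\big(\text{no node raises an alarm at }\tau,\ X_k(\tau)>b\big)\le\beta \tag{5}$$

for every attack and every $\tau\ge J$. This is the error that can be hidden from the best local detectors.

It also limits the steering attacks of [10]. If $X_k(\tau)\le b$, the root mean square distances of $\Pi\hat x^{(k)}$ and $\Pi x$ from any target differ by at most $\sqrt{P_k+b}$ on that block.

## III. Error under locally undetectable attack

Let $H_{\mathcal H}$ stack the matrices $H_h$, $h\in\mathcal H$.

**Theorem 1.** *Let Assumption 1 hold.*

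*(a) Suppose that $(A,H_{\mathcal H})$ is detectable. Under every locally undetectable attack, for every node $k$ and every $t\ge0$,*

$$\mathbb E\big[\Pi e_k(t)e_k(t)'\Pi'\big]=\mathbb E_0\big[\Pi e_k(t)e_k(t)'\Pi'\big].$$

*Moreover, the conditional mean of $\Pi x(t)$ given the record of node $k$ up to time $t$ is the same function of that record as under no attack.*

*(b) Otherwise, some locally undetectable attack makes $\mathbb E\|\Pi e_k(t)\|^2\to\infty$ at every node.*

*Proof.* See Appendix A. ∎

Adding the permitted disagreements along a path would give a bound on the squared error that grows quadratically with the distance from $\mathcal H$. Part (a) says that nothing accumulates. The attacker can change the estimates, but not their accuracy on these modes. The reason is that a node's future estimates must keep following the state, and these modes never forget their present value. The node's own future therefore serves as a reference for its present estimate.

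The following notation is used in part (b) and in Section V. For an $A$-invariant subspace $\mathcal U$, let $w_{\mathcal U}$ be the projection of $w$ onto $\mathcal U$ that is orthogonal for the inner product defined by $Q^{-1}$. Then $w_{\mathcal U}$ and $w-w_{\mathcal U}$ are independent. Put

$$x_{\mathcal U}(t)=\sum_{s=1}^tA^{t-s}w_{\mathcal U}(s). \tag{6}$$

## IV. Detector design via future estimates

From now on $\mathcal H\ne\emptyset$, and $D_k$ is the hop distance from $k$ to $\mathcal H$. In this section we assume $\Pi\neq0$ and, as in [10], local observability.

**Assumption 2.** Each pair $(A,H_k)$ is observable.

Multiplying a left inverse of the observability matrix by $A^\dagger$ gives matrices $O_{k,s}$ with

$$\sum_{s=1}^qO_{k,s}H_kA^s=\Pi. \tag{7}$$

Let $\kappa\ge1$ bound the node degrees, the norms of $H_k$, $R_k$ and $O_{k,s}$, and the norms of the attack-free spectral densities of the $e_k$. In this section, $K$ and $c$ denote positive constants that depend only on $A$, $Q$ and $\kappa$. Their values may change from line to line.

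### A. Local statistics

Node $k$ compares its estimate with its neighbors' estimates and with its own next observations:

$$d_{kj}(t)=\Pi\big(\hat x^{(k)}(t)-\hat x^{(j)}(t)\big)\ \ (j\in\mathcal N_k),\qquad d_{k0}(t)=\Pi\hat x^{(k)}(t)-\sum_{s=1}^qO_{k,s}\tilde y_k(t+s). \tag{8}$$

The second quantity is a version of the block residue of [9].

For a real polynomial $\chi(\zeta)=\sum_s\chi_s\zeta^s$ and a sequence $a$, write $(\chi a)(t)=\sum_s\chi_sa(t+s)$. Define

$$\Gamma_i=\sum_{s\ge i}\chi_sA^{s-i}\Pi,\qquad U_k(t)=\sum_{i\ge1}\Gamma_iu_k(t+i),\qquad W(t)=\sum_{i\ge1}\Gamma_iw(t+i). \tag{9}$$

Node $k$ can compute $U_k$, while $W(t)$ is independent of $\mathcal F_t$.

**Lemma 1.** *Each quantity in (8) is a linear function of $r_k(t+1),\dots,r_k(t+q)$. If $k$ is honest, then $d_{k0}=\Pi e_k-\nu_k$, where*

$$\nu_k(t)=\sum_{s=1}^qO_{k,s}\Big(v_k(t+s)+\sum_{i=1}^sH_kA^{s-i}w(t+i)\Big).$$

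*If $\chi(A)\Pi=\Pi$, then at every node and under every attack,*

$$\Pi e_k=\chi\Pi e_k-U_k+W. \tag{10}$$

We want the term $\chi\Pi e_k$ to be small. Let $\lambda$ range over the distinct eigenvalues of $A$ with $|\lambda|\ge1$, and let $n_\lambda$ be the size of the largest Jordan block of $\lambda$. For an integer $m\ge1$, put

$$\Theta(\zeta)=\Big(\frac1m\sum_{s=0}^{m-1}\zeta^s\Big)^2,\qquad \chi(\zeta)=1-\prod_\lambda\big(1-\Theta(\zeta/\lambda)\big)^{n_\lambda}. \tag{11}$$

**Lemma 2.** *Let $n\ge1$. The polynomial $\chi$ in (11) is real, has degree at most $2q(m-1)$, and satisfies $\chi(A)\Pi=\Pi$. With $\Gamma(\zeta)=\sum_{i\ge1}\Gamma_i\zeta^i$, the weight*

$$\varrho(\omega)=|\chi(e^{\mathrm i\omega})|+m^{-2n}\|\Gamma(e^{\mathrm i\omega})\|^2$$

*satisfies $\varrho\le K$ and $\int\varrho\le K/m$.*

*Proof of Lemmas 1 and 2.* See Appendix B. ∎

### B. The local audit detector

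Fix a design distance $D\ge1$, for instance the diameter of the graph. For $n\ge1$, put

$$m_*=\min\Big\{\Big(\frac{D^2}{\epsilon}\Big)^{\frac1{2n+1}},\frac1\epsilon\Big\},\qquad \Psi(D,\epsilon)=\frac{D^2}{m_*}=\max\Big\{(D^{4n}\epsilon)^{\frac1{2n+1}},\,D^2\epsilon\Big\}. \tag{12}$$

For $n=0$, put $\Psi(D,\epsilon)=\sqrt\epsilon$. Label the current window $1,\dots,J$, let $T=J/2$, and define

$$\langle a,b\rangle=\frac1T\sum_{t=1}^Ta(t)'b(t),\qquad \mathcal I(a)=\frac1T\sum_{t_1\in\{T,\,J-q\}}\int\varrho(\omega)\Big\|\sum_{t=1}^{t_1}a(t)e^{-\mathrm i\omega t}\Big\|^2. \tag{13}$$

---

**The local audit detector at node $k$**

**Input:** $J$, $\beta$, $D$, a threshold constant $K_1$, and attack-free means computed offline.

**If $n\ge1$:** Take $m=\lceil m_*/(8q)\rceil$ in (11). Raise an alarm if some $d=d_{kj}$, $j\in\mathcal N_k\cup\{0\}$, fails one of the following tests.

1. Energy: $|\langle d,d\rangle-\mathbb E_0\langle d,d\rangle|\le K_1\sqrt\epsilon$.
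2. Correlation with future corrections: $|\langle d,U_k\rangle-\mathbb E_0\langle d,U_k\rangle|\le K_1m^{n-1/2}\sqrt\epsilon$.
3. Narrowband energy: $\mathcal I(d)\le K_1/m$.

**If $n=0$:** Take $\varrho=1$. Define $U_k$ and $W$ using $\Gamma_i=(A^\dagger)^i$ for $1\le i\le T-q$ and $\Gamma_i=0$ otherwise. Raise an alarm if $|\langle U_k,U_k\rangle-\mathbb E_0\langle U_k,U_k\rangle|>K_1\sqrt\epsilon$, or if $\mathcal I(d_{kj})>K_1$ for some $j\in\mathcal N_k\cup\{0\}$.

---

For $n\ge1$ we have $m_*/(8q)\le m\le m_*\le1/\epsilon$ and $\deg\chi\le J/4$. In both cases, therefore, the tests use only residuals in the window.

### C. Performance analysis

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\Pi\ne0$. There are constants $K_1$ and $K$, depending only on $A$, $Q$ and $\kappa$, with the following property. Let $D\ge1$, and if $n=0$ assume $J\ge K\ln(2D)$. Then the local audit detector has level $\beta$. For every attacked set, every attack, every node $k$ with $D_k\le D$ and every $\tau\ge J$,*

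$$\mathbb P\big(\text{no node raises an alarm at }\tau,\ |X_k(\tau)|>K\Psi(D,\epsilon)\big)\le\beta. \tag{14}$$

*Proof.* See Appendix C. ∎

The tests need no messages beyond those of the KCF and no secret randomness. The proof uses only the alarms along one shortest path from $k$ to $\mathcal H$.

## V. Attack design via covariance completion

The attacks below work on arbitrary bounded-degree graphs whose nodes are identical.

**Assumption 3 (homogeneous network).** All nodes use the same $H,R,G,C$, and $(A,H)$ is observable. For some $\bar\mu\ge\|L\|$, the matrix $F(\mu)=A-GHA-\mu CA$ is Schur stable for all $\mu\in[0,\bar\mu]$.

The last condition holds whenever $A-GHA$ is Schur stable and $C$ is small enough. Constants now depend only on $A,Q,H,R,G,C$ and $\bar\mu$. They do not otherwise depend on the graph, nor on $\mathcal A$. Degrees are at most $\bar\mu$, and (19) below shows that $\kappa$ can be taken to be such a constant.

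### A. Attacks on finite-window detectors

**Theorem 3.** *Let Assumptions 1 and 3 hold, with $\Pi\ne0$, and let $D_k\ge5q$. For each $J$ and $\beta$ there is an attack, using only the attacked observations and private randomness, such that*

$$\liminf_{\tau\to\infty}\mathbb EX_k(\tau)\ge c\,\Psi(D_k,\epsilon),$$

*while every local detector of window $J$ and level $\beta$, at every node, satisfies*

$$\limsup_{\tau\to\infty}\mathbb P(\text{alarm at }\tau)\le\beta^{1/3}.$$

**Corollary 1.** *Under the hypotheses of Theorem 3, suppose that $\beta\le(10^3N)^{-3}$. If $n=0$, suppose also that $J\ge K\ln(2D_k)$. Then*

$$c\,\Psi(D_k,\epsilon)\le\mathcal E_k(J,\beta)\le K\,\Psi(D_k,\epsilon).$$

*Proof of Theorem 3 and Corollary 1.* See Appendix D. ∎

The main attack injects a narrowband signal at the frequency of a marginal mode, with amplitude growing linearly in the distance from $\mathcal H$. It also adjusts the noise correlations between nearby sensors, so that each node sees almost a motion of the process itself. Spectral shaping of attacks appears in [5] and correlated injections in [11]. The freedom used here, to change covariance entries that no node observes, is that of positive definite matrix completion [17].

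### B. Takeover of stable modes

**Theorem 4.** *Let Assumptions 1 and 3 hold, and let $\mathcal U=\ker\Pi\ne\{0\}$. There is a constant $D_0$ and a locally undetectable attack, which uses the true state, such that the record of every node with $D_k\ge D_0$ is independent of the process $x_{\mathcal U}$. At such nodes,*

$$\mathbb E\|(I-\Pi)e_k(t)\|^2\ge\mathbb E\|x_{\mathcal U}(t)\|^2.$$

*In particular, if $A$ is Schur stable, their estimates are asymptotically no better than the constant zero.*

**Corollary 2.** *Let $q=1$ and $A=a\in[\frac12,1)$. Fix the other parameters of a homogeneous network, with $|1-GH-\mu C|<1$ on $[0,\bar\mu]$. There is a constant $K$, independent of $a$ and of the graph, such that every locally undetectable attack satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Ee_k(t)^2\le K+KD_k^2(1-a).$$

*Some locally undetectable attack, using the true state, achieves $\liminf_t\mathbb Ee_k(t)^2\ge Q/(1-a^2)$ at all nodes with $D_k\ge K/(1-a)$.*

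*Proof of Theorem 4 and Corollary 2.* See Appendix E. ∎

As $a\uparrow1$, the distance at which the estimates can be made useless is therefore of order $1/(1-a)$. At $a=1$ it is infinite, by Theorem 1.

## VI. Examples

In the setting of Corollary 1, the window needed to hold the undetected excess error below a small tolerance $b$, at distance $D$, has the following order.

| Process | Necessary and sufficient window |
|---|---|
| Strictly unstable ($n=0$) | $b^{-2}\ln(1/\beta)$, up to an additive $O(\ln D)$ |
| Random walk or undamped oscillator ($n=1$) | $D^4\,b^{-3}\ln(1/\beta)$ |
| Constant-velocity target ($n=2$) | $D^8\,b^{-5}\ln(1/\beta)$ |

For a stable process, no window prevents the takeover in Theorem 4. Unstable modes are the ones that permit divergence when they are hidden from the honest sensors. Once an honest sensor observes them, they are the easiest modes to protect.

## VII. Conclusions

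We have shown that locally undetectable attacks cannot degrade the marginal and unstable modes of a KCF when the process is detectable from the honest sensors. For homogeneous networks, under the conditions of Corollary 1, we have determined the finite-window minimax error up to constants. We have also shown that stable modes are protected only within a bounded distance. Exact constants, matching attacks for heterogeneous networks, and takeover without knowledge of the state are not settled here.

## Appendix A: Proof of Theorem 1

(a) Call a sequence $a(t)$ of square-integrable random vectors *weakly null* if $\mathbb E[a(t)Y]\to0$ for every scalar $Y\in L^2$. A centered stationary sequence with spectral density at most $bI$ is weakly null. Indeed, $\mathbb E|\sum_tc_t'a(t)|^2\le b\sum_t\|c_t\|^2$, so by duality $\sum_t\|\mathbb E[a(t)Y]\|^2\le b\,\mathbb EY^2$.

Under a locally undetectable attack, all estimates are square integrable, and the sequences $r_j$, $u_j$, $v_j$ and $w$ are weakly null. Put $\bar e_k=\bar x^{(k)}-x$. For honest $h$, we have $H_h\bar e_h=v_h-z_h$. Also, $\bar e_k-\bar e_h$ is a sum of residual components along a path. Hence $H_{\mathcal H}\bar e_k$ is weakly null. So is

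$$\bar e_k(t+1)-A\bar e_k(t)=Au_k(t)-w(t+1).$$

Fix $Y\in L^2$ and let $g(t)=\mathbb E[\bar e_k(t)Y]$. Choose $M$ with $A-MH_{\mathcal H}$ Schur stable. Then $g(t+1)-(A-MH_{\mathcal H})g(t)\to0$, and so $g(t)\to0$. Thus $\bar e_k$ is weakly null, both with and without attack.

Now let $Y$ be a square-integrable function of the record of node $k$ up to time $t$. It is $\mathcal F_t$-measurable, so for $s\ge1$,

$$\mathbb E[\bar x^{(k)}(t+s)Y]=A^s\,\mathbb E[x(t)Y]+\mathbb E[\bar e_k(t+s)Y].$$

The left side depends only on the law of the record. Subtracting the same identity under no attack gives

$$A^s\big(\mathbb E[x(t)Y]-\mathbb E_0[x(t)Y]\big)\to0\qquad(s\to\infty).$$

A vector whose orbit under $A$ tends to zero lies in $\ker\Pi$. Hence $\mathbb E[\Pi x(t)Y]=\mathbb E_0[\Pi x(t)Y]$, which is the claim about conditional means. Taking for $Y$ the coordinates of $\hat x^{(k)}(t)$ shows that $\mathbb E[\Pi x(t)\hat x^{(k)}(t)']$ is unchanged. The second moments of $x(t)$ and of $\hat x^{(k)}(t)$ are also unchanged, and the covariance identity follows.

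(b) Let $\mathcal U$ be the unobservable subspace of $(A,H_{\mathcal H})$, and let $\check x$ be a private independent copy of $x_{\mathcal U}$. Set $\tilde y_k=y_k+H_k(\check x-x_{\mathcal U})$. The added term vanishes at honest nodes.

The network now observes $\tilde x=x-x_{\mathcal U}+\check x$. This process has the same joint law with the initial estimates and sensor noises as $x$. So the attack is locally undetectable, and $\hat x^{(k)}-\tilde x$ is bounded in $L^2$. On the other hand,

$$\mathbb E\|\Pi(\tilde x(t)-x(t))\|^2=2\sum_{s=0}^{t-1}\mathbb E\|\Pi A^sw_{\mathcal U}(1)\|^2.$$

The summands are bounded away from zero, because $w_{\mathcal U}$ is nondegenerate on $\mathcal U$ and $A|_{\mathcal U}$ has an eigenvalue with $|\lambda|\ge1$. ∎

## Appendix B: Proof of Lemmas 1 and 2

*Lemma 1.* For a neighbor $j$, we have $d_{kj}(t)=A^\dagger(\bar x^{(k)}(t+1)-\bar x^{(j)}(t+1))$. By (2),

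$$\tilde y_k(t+s)=z_k(t+s)+H_kA^s\hat x^{(k)}(t)+\sum_{i=1}^{s-1}H_kA^{s-i}u_k(t+i).$$

By (7), the term $\hat x^{(k)}(t)$ therefore cancels from $d_{k0}(t)$. At an honest node, substituting (1) instead gives $d_{k0}=\Pi e_k-\nu_k$. Finally,

$$e_k(t+s)=A^se_k(t)+\sum_{i=1}^sA^{s-i}\big(u_k(t+i)-w(t+i)\big).$$

Multiplying by $\chi_s\Pi$ and summing over $s$ gives (10). ∎

*Lemma 2.* Nonreal eigenvalues occur in conjugate pairs, so $\chi$ is real. The degree bound follows from $\sum n_\lambda\le q$. Since $\Theta(1)=1$, the polynomial $1-\chi$ is divisible by $\prod(\zeta-\lambda)^{n_\lambda}$. This gives $\chi(A)\Pi=\Pi$.

On the closed unit disc, $|\Theta|\le1$ and $|1-\Theta(\zeta)|\le\min\{2,2m|1-\zeta|\}$. Let $\zeta=e^{\mathrm i\omega}$. Expanding (11) gives $|\chi(\zeta)|\le K\sum_\lambda|\Theta(\zeta/\lambda)|$, and Parseval's identity gives $\int|\Theta(\zeta/\lambda)|\le1/m$.

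Summing (9) gives $\Gamma(\zeta)=\zeta(\chi(\zeta)-1)(\zeta I-A)^{-1}\Pi$. On the unit circle, $\|(\zeta I-A)^{-1}\Pi\|\le K\sum_\lambda|\zeta-\lambda|^{-n_\lambda}$. Therefore

$$\|\Gamma(\zeta)\|\le K+K\sum_{|\lambda|=1}\min\{m,|\zeta-\lambda|^{-1}\}^n.$$

Thus $\|\Gamma\|^2\le Km^{2n}$ and $\int\|\Gamma\|^2\le Km^{2n-1}$. ∎

## Appendix C: Proof of Theorem 2

We use two tail bounds. For a standard Gaussian vector $g$ and a square matrix $M$, the Hanson–Wright inequality [18] gives

$$\mathbb P\big(|g'Mg-\operatorname{tr}M|>K(\|M\|_F\sqrt s+\|M\|s)\big)\le2e^{-s}. \tag{15}$$

Next, let $\eta(t)$ be a vector of the noises at time $t$, and let $g(t)$ be $\mathcal F_{t-1}$-measurable. For every real $\theta$, the process $\exp(\theta\sum g'\eta-K\theta^2\sum\|g\|^2)$ is a supermartingale. Markov's inequality gives, for each fixed $b>0$,

$$\mathbb P\Big(\big|\textstyle\sum_tg(t)'\eta(t)\big|>K\sqrt{bs},\ \ \sum_t\|g(t)\|^2\le b\Big)\le2e^{-s}. \tag{16}$$

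We always take $s$ to be a constant multiple of $\ln(1/\beta)=J\epsilon$, large enough that $2e^{-s}\le\beta/(3\kappa+4)$. Steps 1–3 treat $n\ge1$.

**Step 1: false alarms.** A stretch of a centered stationary Gaussian sequence can be written as $Mg$. Here $\|M\|^2$ is at most the supremum of the norm of its spectral density, and $\|M\|_F^2$ is its expected energy.

Under no attack, $d_{kj}$ and $\nu_k$ have spectral densities of norm at most $K$. By (10), that of $U_k$ has norm at most $K(1+\|\Gamma\|^2)$. By Lemma 2, the test statistics are therefore Gaussian quadratic forms whose matrices satisfy these bounds:

- For $\langle d,d\rangle$: $\|M\|\le K/J$ and $\|M\|_F^2\le K/J$.
- For $\langle d,U_k\rangle$: $\|M\|\le Km^n/J$ and $\|M\|_F^2\le Km^{2n-1}/J$.
- For $\mathcal I(d)$: $M\succeq0$, $\|M\|\le K/J$ and $\operatorname{tr}M\le K\int\varrho\le K/m$. Hence $\|M\|_F^2\le K/(mJ)$.

Since $m\epsilon\le1$, (15) shows that for large $K_1$ each test fails with probability at most $\beta/(3\kappa+4)$. A node runs at most $3\kappa+3$ tests, so its level is $\beta$. The same bounds apply to Tests 1 and 3 performed on $\nu_k$, whose law no attack can change.

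**Step 2: an identity along a path.** Take a shortest path $k_1,\dots,k_l=k$ with $k_1$ honest, so that $l\le D+1$. Put

$$\psi_i=\Pi e_{k_i},\qquad d_0=\nu=\nu_{k_1},\qquad d_1=d_{k_10},\qquad d_i=d_{k_ik_{i-1}}\ \ (i\ge2).$$

Then $\psi_i=d_0+\dots+d_i$, and

$$\|\psi_1\|^2=\|d_1\|^2-\|\nu\|^2+2\psi_1'\nu,\qquad \|\psi_i\|^2-\|\psi_{i-1}\|^2=2d_i'\psi_i-\|d_i\|^2\quad(i\ge2).$$

Substitute (10) for $\psi_i$ in $d_i'\psi_i$, sum over $i$, and average over time. This gives $\langle\psi_l,\psi_l\rangle=S_1+S_2+S_3$, where

$$\begin{aligned}
S_1&=\langle d_1,d_1\rangle-\langle\nu,\nu\rangle-\sum_{i=2}^l\big(\langle d_i,d_i\rangle+2\langle d_i,U_{k_i}\rangle\big),\\
S_2&=2\sum_{i=2}^l\sum_{j=0}^i\langle d_i,\chi d_j\rangle,\\
S_3&=2\langle\psi_1,\nu\rangle+2\langle\psi_l-\psi_1,W\rangle.
\end{aligned} \tag{17}$$

Both $\nu(t)$ and $W(t)$ are centered and independent of $\mathcal F_t$. Hence $\mathbb E_0S_3=0$ and $P_k=\mathbb E_0S_1+\mathbb E_0S_2$.

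**Step 3: the three terms.** Work on the event that no node on the path raises an alarm and that $\nu$ passes Tests 1 and 3. Tests 1 and 2 give

$$|S_1-\mathbb E_0S_1|\le KDm^{n-1/2}\sqrt\epsilon.$$

The term $S_2$ contains correlations that no single node observes. In $\langle a,\chi b\rangle$, we may truncate $a$ to $[1,T]$ and $b$ to $[1,J-q]$. Let $\hat a$ and $\hat b$ be the Fourier transforms of the truncations. Parseval's identity gives

$$|\langle a,\chi b\rangle|\le\frac1T\int|\chi|\,\|\hat a\|\,\|\hat b\|\le\frac{\mathcal I(a)+\mathcal I(b)}2. \tag{18}$$

Test 3 now gives $|S_2|\le KD^2/m$. The trace bound of Step 1 gives $|\mathbb E_0S_2|\le KD^2/m$.

For $S_3$, write $T\langle\psi_l-\psi_1,W\rangle=\sum_tg(t)'w(t)$, where

$$g(t)=\sum_{1\le t_1\le T,\ t_1<t}\Gamma_{t-t_1}'\sum_{i=2}^ld_i(t_1)$$

is $\mathcal F_{t-1}$-measurable. By Parseval's identity and Test 3,

$$\sum_t\|g(t)\|^2\le m^{2n}TD\sum_{i=2}^l\mathcal I(d_i)\le KTD^2m^{2n-1}.$$

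Likewise, $T\langle\psi_1,\nu\rangle$ is a sum of the form in (16), with

$$\sum_t\|g(t)\|^2\le KT\langle\psi_1,\psi_1\rangle\le KT\big(\langle d_1,d_1\rangle+\langle\nu,\nu\rangle\big)\le KT.$$

Outside the two exceptional events of (16), we obtain $|S_3|\le KDm^{n-1/2}\sqrt\epsilon$.

These two events, together with the failure of the two tests on $\nu$, have probability at most $\beta$. Outside them, the absence of alarms implies

$$|X_k(\tau)|\le K\big(Dm^{n-1/2}\sqrt\epsilon+D^2/m\big).$$

By (12), $m_*^{n+1/2}\sqrt\epsilon\le D$. So the right side is at most $KD^2/m_*$, which proves (14).

**Step 4: the case $n=0$.** Now $\|(A^\dagger)^i\|\le Ke^{-ci}$. Telescoping the error recursion gives

$$U_k=W-\psi_l+\rho,\qquad \rho(t)=(A^\dagger)^{T-q}\psi_l(t+T-q).$$

Hence $U_k$ and $W$ have attack-free spectral densities of norm at most $K$. The level is $\beta$ by the argument of Step 1 with $m=1$.

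Suppose that there is no alarm, that $\mathcal I(\nu)\le K_1$, and that $\langle W,W\rangle$ is within $K\sqrt\epsilon$ of its mean. Since $T-q\ge J/4$,

$$\langle\rho,\rho\rangle\le Ke^{-cJ}(l+1)\sum_{i=0}^l\mathcal I(d_i)\le KD^2e^{-cJ}\le K\epsilon.$$

The last step uses $J\ge K\ln(2D)$ and $\epsilon\ge1/J$. Also $\mathbb E_0\langle\rho,\rho\rangle\le K\epsilon$ and $\langle U_k,U_k\rangle\le K$. By the test on $U_k$ and the Cauchy–Schwarz inequality, $\langle W-\psi_l,W-\psi_l\rangle$ is within $K\sqrt\epsilon$ of its attack-free mean, which is $\mathbb E\langle W,W\rangle+P_k$.

It follows that $\langle\psi_l,\psi_l\rangle\le K$ and $|X_k(\tau)|\le K\sqrt\epsilon+2|\langle\psi_l,W\rangle|$. By (16) with $b=KT$, the last term is at most $K\sqrt\epsilon$ outside one more exceptional event. The three exceptional events have total probability at most $\beta$. ∎

## Appendix D: Proof of Theorem 3 and Corollary 1

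**Step 1: making the filter local.** Messages carry traces of distant observations. We first find inputs whose effect has finite range.

Let $\sigma=e^{-\mathrm i\omega}$, $\tilde v_j=\tilde y_j-Hx$ and $F(L)=I\otimes(A-GHA)-L\otimes CA$. In transfer function form,

$$e=(I-\sigma F(L))^{-1}(I\otimes G)\tilde v-\mathbf 1\otimes(I-\sigma F(0))^{-1}(I-GH)w. \tag{19}$$

The components of $r_j$ are $\tilde v_j+Hw-\sigma HAe_j$ and $\sigma A(e_i-e_j)$, $i\in\mathcal N_j$. Define

$$p(\sigma,\mu)=\det(I-\sigma F(\mu)),\qquad Z=p(\sigma,L)/p(\sigma,0).$$

By Assumption 3, $Z$ is a stable causal $N\times N$ filter with $\|Z\|,\|Z^{-1}\|\le K$. It satisfies $Z\mathbf 1=Z^*\mathbf 1=\mathbf 1$, and $Z_{ij}=0$ when $\operatorname{dist}(i,j)>q$.

For inputs $\tilde v=(Z\otimes I)\eta$, let $\Lambda_{ji}$ and $\Upsilon_{ji}$ be the transfer matrices from $\eta_i$ to $r_j$ and to $e_j$. Let $\Xi_j$ be the transfer matrix from $w$ to $r_j$. The adjugate of $I-\sigma F(\mu)$ has degree at most $q-1$ in each variable. Consequently:

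- $\Lambda_{ji}$ and $\Upsilon_{ji}$ vanish when $\operatorname{dist}(i,j)>q$.
- $p(\sigma,0)\Lambda_{ji}$ and $p(\sigma,0)\Xi_j$ are polynomials in $\sigma$ of degree at most $q$.

Since $Q,R\succ0$ and $Z,Z^{-1}$ are bounded, the attack-free spectral density $\Phi_j$ of $r_j$ satisfies

$$c\,\Phi_j\preceq\sum_i\Lambda_{ji}\Lambda_{ji}^*+\Xi_j\Xi_j^*\preceq K\Phi_j. \tag{20}$$

Finally, the identity $GH=(I-\sigma F(0))-(I-GH)(I-\sigma A)$ and (19) give

$$\sum_i\Upsilon_{ji}H=I-(I-\sigma F(0))^{-1}(I-GH)(I-\sigma A),\qquad \sum_i\Lambda_{ji}H=\Xi_j(I-\sigma A). \tag{21}$$

**Step 2: a bound for all detectors.** In each attack below, $\tilde v$ is a stationary Gaussian process, independent of $w$ and the initial conditions, plus possibly a deterministic sinusoid.

**Lemma 3.** *There is a constant $c_1>0$ with the following property. Suppose that, in steady state under such an attack, one of these conditions holds:*

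*(i) $r_j$ is centered with spectral density $\tilde\Phi_j$, where $-\gamma\Phi_j\preceq\tilde\Phi_j-\Phi_j\preceq\gamma\Phi_j$, $0\le\gamma(\omega)\le\frac12$ and $\int\gamma^2\le c_1\epsilon$.*

*(ii) $r_j$ has its attack-free covariance and mean $\operatorname{Re}(e^{\mathrm i\omega_0t}b)$, where $bb^*\preceq c_1\epsilon\,\Phi_j(\omega_0)$.*

*Then every detector of window $J$ and level $\beta$ at node $j$ has $\limsup_\tau\mathbb P(\text{alarm at }\tau)\le\beta^{1/3}$.*

*Proof.* Identify the functional $\sum_{t=1}^Jf_t^*r_j(t)$ with $f(\omega)=\sum_tf_te^{-\mathrm i\omega t}$. Put $|f|_\omega^2=f(\omega)^*\Phi_j(\omega)f(\omega)$. The attack-free variance of the functional is $\|f\|^2=\int|f|_\omega^2$.

By (20), $|f|_\omega^2$ is within constant factors of a nonnegative trigonometric polynomial of degree less than $J+q$. Every Fourier coefficient of such a polynomial is bounded by its mean. Hence

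$$|f|_\omega^2\le KJ\|f\|^2\quad\text{for all }\omega. \tag{22}$$

A functional with $\|f\|=0$ has zero coefficient on every sensor noise, so it vanishes under every attack. We discard these functionals and choose coordinates in which the attack-free window is standard Gaussian.

In case (i), the steady-state covariance under attack is $I+V$, where $V$ represents the form $\int f_1^*(\tilde\Phi_j-\Phi_j)f_2$. This form is bounded by $\int\gamma|f_1|_\omega|f_2|_\omega$. Hence $\|V\|\le\frac12$ and $\|Vf\|^2\le\int\gamma^2|f|_\omega^2$.

The map $f\mapsto\Phi_j(\omega)^{1/2}f(\omega)$ has rank at most $K$ and, by (22), squared norm at most $KJ$. So the sum of $|f|_\omega^2$ over an orthonormal basis is at most $KJ$. It follows that $\|V\|_F^2\le KJ\int\gamma^2$. The likelihood ratio therefore has attack-free second moment

$$\det(I-V^2)^{-1/2}\le e^{\|V\|_F^2}\le e^{Kc_1J\epsilon}.$$

In case (ii), (22) shows that the mean vector has squared norm at most $Kc_1J\epsilon$. The second moment is the exponential of this squared norm, so the same bound holds.

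For small $c_1$ the bound is at most $\beta^{-1/3}$. The Cauchy–Schwarz inequality then bounds the steady-state alarm probability by $(\beta\cdot\beta^{-1/3})^{1/2}=\beta^{1/3}$. The actual window is Gaussian, and its mean and covariance converge to those of the nondegenerate steady state. Hence it converges in total variation. ∎

**Step 3: a spatial ramp.** Let $n\ge1$ and $D=D_k$. Below, $\theta>0$ is a sufficiently small constant. Define

$$\phi_i=\min\{(D_i-3q)_+,\,D-4q\}.$$

This function changes by at most one along an edge and vanishes within $3q$ hops of $\mathcal H$. It equals $D-4q\ge D/5$ within $q$ hops of $k$.

Take an eigenvalue $\lambda=e^{\mathrm i\omega_0}$ with a Jordan chain $\xi_1,\dots,\xi_n$, chosen real if $\lambda$ is real. Put $\xi(\omega)=\sum_{s=1}^n(e^{\mathrm i\omega}-\lambda)^{s-1}\xi_s$. Then

$$(I-\sigma A)\xi=\sigma(e^{\mathrm i\omega}-\lambda)^n\xi_n.$$

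For a fixed node $j$, write $a_i=\Lambda_{ji}H\xi$ and $a=\sum_ia_i$. At most $K$ of the $a_i$ are nonzero. By (20) and (21),

$$a_ia_i^*\preceq K\Phi_j,\qquad aa^*\preceq K|e^{\mathrm i\omega}-\lambda|^{2n}\Phi_j. \tag{23}$$

**Step 4: the case $m_*=1/\epsilon$.** Add to the observations the signal

$$\theta\sqrt\epsilon\,\operatorname{Re}\big(\lambda^t(Z\phi)\otimes H\xi_1\big),$$

with $Z$ evaluated at $\omega_0$. It vanishes on $\mathcal H$. Since $a=0$ at $\omega_0$, the steady-state mean of $r_j$ has complex amplitude

$$\theta\sqrt\epsilon\sum_i\phi_ia_i=\theta\sqrt\epsilon\sum_i(\phi_i-\phi_j)a_i.$$

By (23), Lemma 3(ii) applies. By (21), the steady-state mean of $\Pi e_k(t)$ is $\theta\sqrt\epsilon\,\phi_k\operatorname{Re}(\lambda^t\xi_1)$. The norm of $\operatorname{Re}(\lambda^t\xi_1)$ is bounded below, because for nonreal $\lambda$ the real and imaginary parts of $\xi_1$ are linearly independent. The covariance is unchanged, so the excess is at least $cD^2\epsilon$.

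**Step 5: the case $m_*=(D^2/\epsilon)^{1/(2n+1)}\le1/\epsilon$.** Here $m_*^{2n+1}\ge D^2m_*$, so $m_*^n\ge D$. Let $\delta=c_0/m_*$ for a small constant $c_0\le1$. Then $D\delta^n\le1$ and $D^2\delta^{2n+1}\le\epsilon$. Define

$$B_{il}=\tfrac12(\phi_i-\phi_l)^2\,\mathbb 1\{\operatorname{dist}(i,l)\le2q\},\qquad M=\phi\phi'+B.$$

The correction $B$ is chosen so that

$$M_{il}=\tfrac12(\phi_i^2+\phi_l^2)\quad\text{whenever }\operatorname{dist}(i,l)\le2q. \tag{24}$$

With frequencies taken modulo $2\pi$, put

$$\Delta_+(\omega)=\theta\,\mathbb 1\{|\omega-\omega_0|\le\delta\}\,(ZMZ^*)\otimes(H\xi\xi^*H'),\qquad \Delta(\omega)=\Delta_+(\omega)+\overline{\Delta_+(-\omega)}.$$

We will give $\tilde v$ the spectral density $I\otimes R+\Delta$.

*Implementation.* Row $i$ of $M$ or $B$ vanishes unless $D_i>q$. So $\Delta$ vanishes on honest rows and columns. Let $\Omega$ be the orthogonal projection onto the vectors supported on $\mathcal A$ with zero sum.

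The matrix $L_B=\operatorname{diag}(B\mathbf 1)-B$ is positive semidefinite and has norm at most $K$. Since $B$ has nonnegative entries, $M\succeq-L_B$. Moreover, $ZL_BZ^*$ is supported on $\mathcal A\times\mathcal A$ and annihilates $\mathbf 1$, so $ZL_BZ^*\preceq K\Omega$. Thus $\Omega\otimes R+\Delta\succeq0$ for small $\theta$.

The attacker privately generates a real centered stationary Gaussian process $\eta$ with spectral density $\Omega\otimes R+\Delta$, and sends

$$\tilde y_i(t)=\frac1{|\mathcal A|}\sum_{l\in\mathcal A}y_l(t)+\eta_i(t),\qquad i\in\mathcal A.$$

The averaged sensor noise contributes $|\mathcal A|^{-1}\mathbf 1\mathbf 1'\otimes R$ on $\mathcal A$. Hence $\tilde v$ has the required density.

*Stealth.* By (24), on its band $\Delta_+$ changes $\Phi_j$ by

$$\theta\sum_{i,l}M_{il}a_ia_l^*=\frac\theta2(ab^*+ba^*),\qquad b=\phi_j^2a+\sum_i(\phi_i^2-\phi_j^2)a_i.$$

By (23), $aa^*\preceq K\delta^{2n}\Phi_j$ and $bb^*\preceq K(D^2\delta^n+D)^2\Phi_j\preceq KD^2\Phi_j$. The change therefore lies between $\pm K\theta D\delta^n\Phi_j$. The mirror band obeys the same bound. We may thus take

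$$\sup\gamma\le K\theta,\qquad \int\gamma^2\le K\theta^2D^2\delta^{2n+1}\le K\theta^2\epsilon,$$

and Lemma 3(i) applies.

*Damage.* Since $\phi$ is constant within $q$ hops of $k$, on its band $\Delta_+$ adds $\theta\phi_k^2gg^*$ to the spectral density of $e_k$, where $g=\sum_i\Upsilon_{ki}H\xi$. By (21), $\|g-\xi_1\|\le K\delta$. Hence $\|\Pi g\|\ge\|\xi_1\|/2$ for small $c_0$. The mirror band contributes equally. The excess is at least $cD^2\delta\ge c\,\Psi(D,\epsilon)$.

**Step 6: the case $n=0$.** Add independent white Gaussian noise of covariance $\theta\sqrt\epsilon\,R$ at node $k$. Lemma 3(i) applies with $\gamma=\theta\sqrt\epsilon$. The current noise sample alone adds $\theta\sqrt\epsilon\operatorname{tr}(\Pi GRG'\Pi')$ to the mean squared error. Here $\Pi G\ne0$, since otherwise $\Pi F(0)=A\Pi$ would contradict the stability of $F(0)$. This proves Theorem 3. ∎

**Proof of Corollary 1.** The upper bound is Theorem 2.

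Under the attack of Theorem 3, $Y=X_k(\tau)-\mathbb EX_k(\tau)$ is a centered polynomial of degree two in Gaussian variables. Hypercontractivity [19] gives $\mathbb EY^4\le81(\mathbb EY^2)^2$. By Hölder's inequality,

$$(\mathbb EY^2)^3\le(\mathbb E|Y|)^2\,\mathbb EY^4,\qquad (\mathbb E|Y|)^2=4(\mathbb EY_+)^2\le4\,\mathbb EY^2\,\mathbb P(Y\ge0).$$

Hence $\mathbb P(Y\ge0)\ge1/324$. Since $N\beta^{1/3}\le10^{-3}$, for large $\tau$ the probability that any node raises an alarm is at most $2\cdot10^{-3}$. So with probability greater than $10^{-3}>\beta$, there is no alarm and $X_k(\tau)\ge c\,\Psi(D_k,\epsilon)$. Thus (5) fails for every smaller $b$. ∎

## Appendix E: Proof of Theorem 4 and Corollary 2

*Theorem 4.* The attack slowly rotates the stable component into a fictitious one. All filters start from rest at time one. Let $\Sigma$ be the covariance operator of the sequence $x_{\mathcal U}$. It is bounded on square-summable sequences because $A|_{\mathcal U}$ is Schur stable. For an integer $\ell\ge1$, put

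$$\alpha_i=\frac\pi2\min\Big\{\frac{(D_i-3q)_+}\ell,1\Big\},\qquad B_{il}=\big(1-\cos(\alpha_i-\alpha_l)\big)\mathbb 1\{\operatorname{dist}(i,l)\le2q\}.$$

Then $\|B\|\le K/\ell^2$. For $\ell\ge K\|\Sigma\|^{1/2}$, the operator

$$I\otimes R+(Z\otimes H)(B\otimes\Sigma)(Z\otimes H)^*$$

is positive, and its second term vanishes on honest rows and columns. Let $v^\circ$ be a centered Gaussian sequence with this covariance, equal to $v$ on $\mathcal H$ and privately generated on $\mathcal A$. Let $\check x$ be a private independent copy of $x_{\mathcal U}$. Set

$$\tilde y=\mathbf 1\otimes H(x-x_{\mathcal U})+(Z\otimes H)\big(\cos\alpha\otimes x_{\mathcal U}+\sin\alpha\otimes\check x\big)+v^\circ. \tag{25}$$

This is causal. It leaves honest observations unchanged, because $\alpha=0$ near $\mathcal H$ and $Z\mathbf 1=\mathbf 1$.

The attack-free observations have the form (25) with $\alpha=0$ and $v^\circ=v$. In both cases, the sum of the last two terms is centered Gaussian and independent of the first term and the initial conditions. The two covariances of this sum differ by $(Z\otimes H)(M\otimes\Sigma)(Z\otimes H)^*$, where

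$$M_{il}=\cos(\alpha_i-\alpha_l)+B_{il}-1.$$

This entry is zero whenever $\operatorname{dist}(i,l)\le2q$. By Step 1 of Appendix D, only such entries affect the covariance of any one record. Every record therefore has its attack-free law.

Let $D_0=\ell+4q$. If $D_k\ge D_0$, then $\cos\alpha_i=0$ within $q$ hops of $k$. The record of $k$ is then a function of the initial conditions, $w-w_{\mathcal U}$, $\check x$ and $v^\circ$. So is $e_k+x_{\mathcal U}$. Both are independent of $x_{\mathcal U}$, which gives the error bound. If $A$ is Schur stable, $\mathbb E\|x_{\mathcal U}(t)\|^2$ and $\mathbb E\|x(t)\|^2$ have the same limit. ∎

*Corollary 2.* The bounds on $\kappa$ and $Z$ are uniform for $a\in[\frac12,1]$. Since $\|\Sigma\|\le Q/(1-a)^2$, the construction above gives $D_0\le K/(1-a)$. This proves the second claim.

For the first claim, (7)–(10) and (17) remain valid with $\Pi$ replaced by $1$, with $A^\dagger=1/a$, and for any $T$. Use

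$$\chi(\zeta)=\Big(\sum_{s=0}^{m-1}a^s\zeta^s\Big)^2\Big/\Big(\sum_{s=0}^{m-1}a^{2s}\Big)^2,$$

for which $\chi(a)=1$ and $\int|\chi|=1/\sum_{s<m}a^{2s}$.

Under a locally undetectable attack, $\mathbb ES_1=\mathbb E_0S_1$ and $\mathbb ES_3=0$, and each $d_i$ has spectral density at most $K$. Apply the first inequality in (18), with the second sequence truncated at $T+2m$. For $T\ge2m$, it bounds both $|\mathbb ES_2|$ and $|\mathbb E_0S_2|$ by $KD_k^2\int|\chi|$. Letting $T\to\infty$ and then $m\to\infty$ bounds the long-run error by $\mathbb E_0e_k^2+KD_k^2(1-a^2)$. Since $\mathbb E_0e_k^2\le K$, the claim follows. ∎
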